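\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Indecomposable Poisson mixtures of\\ infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Broadly discrete stable distributions are Poisson mixtures that inherit infinite divisibility from a mixing distribution which may take negative values. Townes asked whether this inheritance holds for every real-valued mixing distribution that produces a Poisson mixture. We show that it holds in the absence of negative jumps, and that every other possible negative part of the L\'evy measure occurs in a counterexample. The failure can be complete: there is a self-decomposable mixing distribution whose Poisson mixture is not a sum of two independent nondegenerate counts. Among Poisson mixtures of infinitely divisible distributions, the indecomposable ones even form a dense $G_\delta$ set in total variation, so they approximate every discrete stable distribution. We also determine all supports of Poisson mixtures with real-valued mixing. The criterion is an integral test on how often the odd support points change residue modulo four, and every possible support is attained with self-decomposable mixing.
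\end{abstract}

\tableofcontents

\section{Introduction}

Randomizing the rate of a Poisson distribution is a standard way to build a model for counts. When the rate is nonnegative and not identically zero, the mixture gives positive probability to every point of $\mathbb{N}_0=\{0,1,\ldots\}$. If the rate is also infinitely divisible, then so is the mixture \cite{grandell,svh03}. The formula for the mixed probabilities can remain valid when the rate takes negative values. This was observed for the Gaussian distribution in \cite{kemp}, and general conditions were given in \cite{townes24}. Such mixtures are needed to extend the discrete stable family of \cite{svh79} to all indices $\alpha\in(0,2]$, as was done independently by Townes \cite{townes25} and Aldridge \cite{aldridge}. The members of the extended family are Poisson mixtures of maximally skewed stable distributions, and they are all compound Poisson.

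This led Townes \cite[Section 5]{townes25} to pose a conjecture: if a real-valued, infinitely divisible distribution produces a Poisson mixture at all, then the mixture is discretely infinitely divisible. We know of no earlier resolution. It has been known since L\'evy \cite{levy} that the logarithm of a probability generating function can have negative coefficients, a phenomenon now studied under the name of quasi-infinite divisibility \cite{lps,zhang}. Here, however, the logarithm must also be the Laplace exponent of an infinitely divisible distribution. Similarly, indecomposability is generic among all distributions on the line \cite{prv}, but this says nothing about the mixtures in the conjecture, which form a nowhere dense set of count distributions.

Here we determine how far the divisibility result of \cite{townes25} extends. It holds for all valid infinitely divisible mixing distributions without negative jumps, and no weaker condition on the negative jumps alone is sufficient (Theorem \ref{thm:jumps}). We then characterize the supports of Poisson mixtures with real-valued mixing, and show that requiring the mixing distribution to be self-decomposable rules out none of them (Theorem \ref{thm:support}). The main analytic tool is a completeness theorem of Fuchs \cite{fuchs}. By placing gaps in the support, we obtain a self-decomposable distribution whose Poisson mixture has no nontrivial factorization (Theorem \ref{thm:indec}). Finally, we prove that in the sense of Baire category, almost every Poisson mixture of an infinitely divisible distribution is indecomposable (Theorem \ref{thm:generic}).

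\section{Preliminaries}

We abbreviate random variable as RV, infinitely divisible as ID, and probability and moment generating function as PGF and MGF. A count distribution is a distribution on $\mathbb{N}_0$, and we identify it with its PGF $G(z)=\sum_n p_nz^n$. Convergence to a count distribution is in total variation, which is equivalent to weak convergence and to pointwise convergence of PGFs on $[0,1]$. The letters $c,C$ denote positive constants that may change between occurrences.

\subsection{Mixed Poisson distributions and tilting}

\begin{definition}\cite{townes24,townes25}
A distribution $F$ on $\mathbb{R}$ is \textit{valid} if, for $X\sim F$, the function
\[G(z)=\E\big[e^{(z-1)X}\big],\qquad z\in[0,1],\]
is finite and is a PGF. The resulting count distribution is the \textit{Poisson mixture} $Poi\bigwedge F$.
\end{definition}

Equivalently, the bilateral Laplace transform of $F$ is completely monotone on $[0,1]$ \cite[Proposition 2.1]{townes25}. It will be convenient to restate validity in terms of moments.

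\begin{definition}
A RV $W$ is \textit{admissible} if $\E[e^{|W|}]<\infty$ and $\E[W^n]\geq0$ for all odd $n$. If $X\sim F$ and $\E[e^{-X}]<\infty$, the \textit{tilt} of $F$ is a RV with distribution $e^{-x}F(dx)/\E[e^{-X}]$.
\end{definition}

\begin{lemma}
\label{lem:tilt}
Tilting is a bijection between valid distributions and distributions of admissible RVs. If the tilt $W$ of a valid $F$ has MGF $M$, then $Poi\bigwedge F$ satisfies
\begin{equation}
\label{eq:tilt}
G(z)=\frac{M(z)}{M(1)},\qquad p_n=\frac{\E[W^n]}{n!\,M(1)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $F$ be valid. Then $p_0=\E[e^{-X}]>0$ and $M=G/p_0$ on $[0,1]$, so $\E[W^ne^{zW}]=G^{(n)}(z)/p_0$ on $(0,1)$. Letting $z\downarrow0$, Fatou's lemma gives $\E[W^n]\leq n!\,p_n/p_0$ for even $n$. Hence $\E[\cosh W]\leq1/p_0$. We may therefore expand $M$ in moments on $[-1,1]$, which gives Equation \ref{eq:tilt} and admissibility. Conversely, if $W$ is admissible then $M(z)/M(1)$ is a PGF, so $F(dx)=e^x\Pr(W\in dx)/M(1)$ is valid and has tilt $W$.
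\end{proof}

A sum of independent admissible RVs is admissible, since a product of power series with nonnegative coefficients has nonnegative coefficients.

\subsection{Divisibility and decomposability}

We use the following standard facts.

\begin{lemma}\cite[Sections 15, 25 and 33]{sato}
\label{lem:sato}
\begin{enumerate}[label=(\roman*)]
\item A valid $F$ is ID if and only if its tilt $W$ is ID. Their respective L\'evy measures $\nu$ and $\tilde\nu$ satisfy $\tilde\nu(dx)=e^{-x}\nu(dx)$.
\item An ID RV $W$ with L\'evy measure $\tilde\nu$ has $\E[e^{|W|}]<\infty$ if and only if $\int_{|x|>1}e^{|x|}\tilde\nu(dx)<\infty$. Its cumulant of order $n\geq3$ is then $\int x^n\tilde\nu(dx)$. If $\tilde\nu$ has bounded support, the MGF is entire and has no zeros.
\item An ID distribution is self-decomposable if and only if its L\'evy measure is $k(x)|x|^{-1}dx$, where $k\geq0$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.
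\end{enumerate}
\end{lemma}

\begin{definition}
A PGF is \textit{discretely infinitely divisible} (DID) if it is the $n$th power of a PGF for each $n\geq1$. A nondegenerate PGF is \textit{indecomposable} if it is not a product of two nondegenerate PGFs.
\end{definition}

\begin{lemma}\cite[Chapter II]{svh03}
\label{lem:did}
Let $p_0>0$ and write $\log(G(z)/p_0)=\sum_{n\geq1}\omega_nz^n$ near zero. Then $G$ is DID, or equivalently compound Poisson, if and only if every $\omega_n\geq0$.
\end{lemma}

For a Poisson mixture, Equation \ref{eq:tilt} shows that $n!\,\omega_n$ is the $n$th cumulant of the tilt. The conjecture thus asks whether, for an ID RV with $\E[e^{|W|}]<\infty$, nonnegative moments force nonnegative cumulants.

\subsection{Inversion in a strip}

We write $\hat g(z)=\int_{\mathbb{R}}e^{zx}g(x)\,dx$.

\begin{lemma}
\label{lem:inversion}
Let $H$ be odd, analytic on a neighborhood of the strip $|\re z|\leq b$, and real for real $z$. Suppose $|H(z)|\leq\varepsilon(1+|z|)^{-3}$ on the strip. Then $H=\hat g$ on $|\re z|<b$, where $g$ is real, odd and continuously differentiable, with
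\[\max\big(|g(x)|,|g'(x)|\big)\leq\varepsilon e^{-b|x|}.\]
\end{lemma}
\begin{proof}
By Cauchy's theorem, $g(x)=\frac1{2\pi}\int H(\sigma+it)e^{-(\sigma+it)x}dt$ does not depend on $\sigma\in[-b,b]$. We may differentiate once under the integral. Taking $\sigma=0$ shows that $g$ is real and odd, and taking $\sigma=b\sign(x)$ gives the bounds. Fourier inversion gives $\hat g=H$.
\end{proof}

\section{Infinite divisibility and negative jumps}

\subsection{An explicit counterexample}

\begin{proposition}
\label{prop:example}
Let $X=\frac52+X_1-X_2$, where $X_1$ is standard exponential and $X_2$ is an independent gamma RV with shape $10$ and rate $5$. The distribution of $X$ is self-decomposable and valid, but its Poisson mixture is not DID.
\end{proposition}
\begin{proof}
Self-decomposability is inherited from the gamma distributions. The tilt has MGF
\[M(z)=e^{5z/2}\,(1-z/2)^{-1}(1+z/4)^{-10},\qquad -4<z<2.\]
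Set $y=z/2$ and $b(y)=10\big(\artanh(y/2)-y/2\big)$, so that
\[M(z)=(1-y^2/4)^{-5}\,\frac{e^{-b(y)}}{1-y}.\]
The series $b$ has nonnegative coefficients, $b(0)=0$, and $b(1)=5\log3-5<\log2$. The absolute values of the nonconstant coefficients of $e^{-b}$ therefore sum to at most $e^{b(1)}-1<1$. It follows that all partial sums of the coefficients of $e^{-b}$ are positive. These partial sums are the coefficients of $e^{-b(y)}/(1-y)$. Hence $M$ has positive coefficients and the tilt is admissible. However,
\[\omega_3=\frac13\left(\frac1{2^3}-\frac{10}{4^3}\right)=-\frac1{96}.\qedhere\]
\end{proof}

\subsection{The exact condition on negative jumps}

In Proposition \ref{prop:example}, the negative jumps determine the sign of the third cumulant, while the right tail determines the signs of the high moments. The next lemma isolates the second effect.

\begin{lemma}
\label{lem:bigjump}
Let $U$ be ID with a L\'evy measure of bounded support. There is $\ell>0$ such that, for every $\lambda>0$ and independent $J\sim Poi(\lambda)$, we have $\E[(U+\ell J)^n]>0$ for all sufficiently large $n$.
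\end{lemma}
\begin{proof}
The L\'evy--Khintchine formula gives $\log\E[e^{-tU}]\leq Ce^{Ct}$ for $t\geq0$. The negative part of $U$ satisfies $U_-^n\leq(n/t)^ne^{-tU}$. Choosing $t=(\log n)/C$ yields $\E[U_-^n]\leq(C_1n/\log n)^n$ for $n\geq2$, where $C_1$ depends only on $U$.

Choose $d$ with $\Pr(U>-d)\geq1/2$ and let $j=\lceil n/\log n\rceil$. For large $n$ we have $\Pr(J=j)\geq e^{-\lambda}(\lambda/j)^j\geq e^{-2n}$, and so
\[\E[(U+\ell J)^n]\geq\tfrac12e^{-2n}(\ell j-d)^n-(C_1n/\log n)^n.\]
This is eventually positive if $\ell=2e^2C_1$.
\end{proof}

\begin{theorem}\textit{Dichotomy for negative jumps}
\label{thm:jumps}

Let $\nu_-$ be a L\'evy measure on $(-\infty,0)$. Let $\mathcal{F}(\nu_-)$ be the class of valid ID distributions whose L\'evy measure restricts to $\nu_-$ on $(-\infty,0)$.
\begin{enumerate}[label=(\roman*)]
\item $\mathcal{F}(\nu_-)$ is nonempty if and only if $\int_{x<-1}e^{2|x|}\nu_-(dx)<\infty$.
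\item If $\nu_-=0$, then $Poi\bigwedge F$ is DID for every $F\in\mathcal{F}(\nu_-)$.
\item If $\nu_-\neq0$ and $\mathcal{F}(\nu_-)$ is nonempty, then $Poi\bigwedge F$ is not DID for some $F\in\mathcal{F}(\nu_-)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The integral condition in (i) is necessary by Lemmas \ref{lem:tilt} and \ref{lem:sato}. We assume it from now on.

\textbf{Case of} $\nu_-=0$. The class contains the nonnegative constants. If $W$ is the tilt of any member, then $\omega_1=\E[W]\geq0$ by admissibility, $2\omega_2$ is a variance, and $n!\,\omega_n=\int_0^\infty x^n\tilde\nu(dx)\geq0$ for $n\geq3$. Lemma \ref{lem:did} applies.

\textbf{Case of} $\nu_-\neq0$. Put $\tilde\nu_-(dx)=e^{-x}\nu_-(dx)$ and choose $K\geq1$ with $\tilde\nu_-([-K,0))>0$. Let $U$ be ID with L\'evy measure equal to the restriction of $\tilde\nu_-$ to $[-K,0)$. Take $\ell$ and $J$ as in Lemma \ref{lem:bigjump}, with $\lambda$ so small that
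\begin{equation}
\label{eq:third}
\lambda\ell^3+\int_{[-K,0)}x^3\tilde\nu_-(dx)<0.
\end{equation}
Only finitely many odd moments of $U+\ell J$ are negative. Each odd moment of $U+\ell J+d$ increases to infinity with $d$, so this RV is admissible for large $d$.

Let $V$ be an independent, symmetric compound Poisson RV whose L\'evy measure is the restriction of $\tilde\nu_-$ to $(-\infty,-K)$ plus its reflection. The integral condition makes $V$ admissible. Then $W=U+\ell J+d+V$ is admissible and ID, and it is the tilt of a member of $\mathcal{F}(\nu_-)$. Its third cumulant is the negative number in Equation \ref{eq:third}.
\end{proof}

Stable distributions that are maximally skewed to the right have no negative jumps. Part (ii) therefore contains the fact that broadly discrete stable distributions are DID.

\section{Supports of Poisson mixtures}

\subsection{An integral test}

Unless $F$ is the point mass at zero, Equation \ref{eq:tilt} gives $p_n>0$ for all even $n$. Only the odd part of the support is in question. For a set or multiset $\mathcal{A}\subset[1,\infty)$, write
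\[h_{\mathcal{A}}(r)=\sum_{a\in\mathcal{A},\ a\leq r}\frac1a.\]

\begin{definition}
\label{def:rich}
Let $S$ be a set of odd positive integers. List it in increasing order and divide the list into maximal runs with constant residue modulo four. Let $\Lambda(S)$ be the set of first elements of the runs. We call $S$ \textit{rich} if
\begin{equation}
\label{eq:rich}
\int_1^\infty\exp\big(-2h_{\Lambda(S)}(r)\big)\,\frac{dr}{r}<\infty.
\end{equation}
\end{definition}

If $S$ is rich then $\Lambda(S)$ is infinite. Changing finitely many elements of $S$, or translating it by a positive even integer, changes $h_{\Lambda(S)}$ by a bounded amount and so preserves richness.

\begin{proposition}
\label{prop:analytic}
Let $S$ be a nonempty set of odd positive integers.
\begin{enumerate}[label=(\roman*)]
\item If $S=\{n\text{ odd}:\E[W^n]>0\}$ for some admissible $W$, then $S$ is rich.
\item If $S$ is rich, there is a function $f$, analytic on $|\re z|<4$ and satisfying $|f(z)|\leq C(1+|z|)^{-5}$ there, whose Taylor coefficients $f_n$ at zero are positive for $n\in S$ and zero otherwise.
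\end{enumerate}
\end{proposition}

We prove this in Appendix \ref{sec:appendix}. The residues modulo four appear because $\E[\sign(W)|W|^s]$, as a function of $s$, has an even number of zeros between any two points where it is positive.

\subsection{Realization by self-decomposable mixing distributions}

\begin{theorem}\textit{Characterization of supports}
\label{thm:support}

For $T\subset\mathbb{N}_0$ with $T\neq\{0\}$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $T$ is the support of $Poi\bigwedge F$ for some valid $F$.
\item $T$ is the support of $Poi\bigwedge F$ for some valid, self-decomposable $F$.
\item $T=2\mathbb{N}_0\cup S$, where $S$ is a set of odd positive integers that is empty or rich.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). By Lemma \ref{lem:tilt} and Proposition \ref{prop:analytic}(i), (i) implies (iii).

Assume (iii). Take $f$ from Proposition \ref{prop:analytic}(ii), or $f=0$ if $S$ is empty. For small $\varepsilon>0$, the function
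\[H(z)=\arsinh\big(\varepsilon(1-z^2/4)f(z)\big)\]
is odd and analytic on $|\re z|<4$, is real for real $z$, and satisfies $|H(z)|\leq C\varepsilon(1+|z|)^{-3}$. By Lemma \ref{lem:inversion}, $H=\hat g$ on $|\re z|<3$ for an odd $g$ with $|g(x)|+|g'(x)|\leq C\varepsilon e^{-3|x|}$. Define
\[k(x)=e^{x-2|x|}+|x|e^xg(x).\]
For $x\neq0$, the first term and its derivative have absolute value at least $e^{x-2|x|}$. The second term and its derivative have absolute value at most $C\varepsilon(1+|x|)e^{x-3|x|}$. Thus, for small $\varepsilon$, the function $k$ is positive, increasing on $(-\infty,0)$ and decreasing on $(0,\infty)$.

Let $W$ be ID with no drift, no Gaussian part, and L\'evy density $e^{-x}k(x)/|x|=e^{-2|x|}/|x|+g(x)$. Since $\int g=0$, for $z\in(-2,2)$ we have
\[\log M(z)=\int(e^{zx}-1)\left(\frac{e^{-2|x|}}{|x|}+g(x)\right)dx=-\log(1-z^2/4)+H(z).\]
The identity $e^{\arsinh y}=y+\sqrt{1+y^2}$ now gives
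\begin{equation}
\label{eq:closedform}
M(z)=\varepsilon f(z)+\sqrt{(1-z^2/4)^{-2}+\varepsilon^2f(z)^2}.
\end{equation}
The square root is even, so the odd part of $M$ is exactly $\varepsilon f$. Hence $W$ is admissible, and it is the tilt of a valid $F$ whose Poisson mixture has support $T$. The L\'evy density of $F$ is $k(x)/|x|$, so $F$ is self-decomposable by Lemma \ref{lem:sato}.
\end{proof}

The support of a compound Poisson distribution is closed under addition. A DID Poisson mixture that charges one odd integer therefore charges every larger one. By contrast, self-decomposable mixing allows the odd support to have density zero, and we can identify how sparse it may be.

\begin{corollary}
If the set $S$ of odd support points of a Poisson mixture is nonempty, then it meets each odd residue class modulo four infinitely often, and
\[\limsup_{r\to\infty}\frac{|S\cap[1,r]|}{r/\log r}\geq\frac12.\]
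There is a self-decomposable mixing distribution for which this ratio converges to $1/2$.
\end{corollary}
\begin{proof}
The first claim holds because $\Lambda(S)$ is infinite. If the ratio is eventually at most $c<1/2$, partial summation gives $h_{\Lambda(S)}(r)\leq c\log\log r+O(1)$, and the integral in Equation \ref{eq:rich} diverges.

For the example, let $S=\{\lambda_j:j\geq j_0\}$ with $j_0$ large, $\lambda_j\equiv(-1)^j\pmod4$, and
\[\lambda_j=\frac{2j\log j}{1+2/\log\log j}+O(1).\]
Then $|S\cap[1,r]|\sim r/(2\log r)$ and $\Lambda(S)=S$. Moreover $h_S(r)=\frac12\log\log r+\log\log\log r+O(1)$, so $S$ is rich.
\end{proof}

\section{Indecomposable Poisson mixtures}

\subsection{Gaps as an obstruction to factorization}

A long gap in the odd support, interrupted by a single point, leaves very few ways to factor a PGF.

\begin{definition}
Let $N\geq2$ be even. A PGF has a \textit{window at} $N$ if $p_1>0$, if $p_n>0$ for all even $n$, and if $3N+1$ is the only odd $n\in(N,4N+1]$ with $p_n>0$.
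\end{definition}

\begin{lemma}
\label{lem:window}
Suppose $G$ has a window at $N$ and $G=AB$, where $A=\sum a_nz^n$ and $B=\sum b_nz^n$ are PGFs, labeled so that $a_1>0$. Then $b_n=0$ for all odd $n<N$, and at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $b_n=0$ for $1\leq n\leq N$;
\item $a_n=0$ for all odd $n$ with $3\leq n<N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T,T_A,T_B$ be the supports and put $s=3N+1$. We have $T=T_A+T_B$. Both $T_A$ and $T_B$ contain zero, so both are subsets of $T$.

The set $T_B$ misses $[N,2N]$. Indeed, if $y$ belonged to both, then $y$ or $y+1$ would be an odd element of $T\cap(N,s)$. If $T_B$ contained an odd $j<N$, the same argument with $j$ in place of $1$ would show that $T_A$ misses $[N,2N]$. This would contradict $2N\in T_A+T_B$. Hence $T_B$ has no odd element below $N$, and therefore none below $s$.

Since $N\in T_A+T_B$ and $N\notin T_B$, it follows that $T_A$ contains an even number in $[2,N]$. Adding this number to $s$ gives an odd integer in $(s,4N+1]$, which is not in $T$. Thus $s\notin T_B$.

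Now write $s=x+y$ with $x\in T_A$ and $y\in T_B$. By the above, $y$ is even. So $x$ is an odd element of $T$, and either $x=s$ or $x<N$. If $x=s$, then $T_B$ contains no even number in $[2,N]$, which gives (a). If $x<N$, then $2N<y\leq3N$. For every odd $x'\in T_A$ below $N$, the sum $x'+y$ is an odd element of $T\cap(N,4N)$ and so equals $s$. There is thus only one such $x'$, namely $1$, which gives (b).
\end{proof}

\begin{lemma}
\label{lem:limit}
Let $G_j$ have a window at $N_j$, where $N_j\to\infty$. Suppose $G_j=A_jB_j$, where the PGFs $A_j,B_j$ converge to PGFs $A,B$ with $A(0),B(0)\in(0,1)$. Then $G=AB$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $p_0p_3\leq p_1p_2$.
\item If $G$ is entire, then $|G(-r)|/G(r)\to1$ as $r\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
After passing to a subsequence and relabeling, we may assume $A_j'(0)>0$ for all $j$. By Lemma \ref{lem:window}, $B$ is even. Alternative (a) can hold for only finitely many $j$, since $B\neq1$. So (b) holds eventually, and $A(z)=A_e(z)+a_1z$ with $A_e$ even. Consequently
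\[p_0p_3=(a_0b_0)(a_1b_2)=(a_1b_0)(a_0b_2)\leq p_1p_2.\]
If $G$ is entire then so are $A$ and $B$, because $a_nb_0\leq p_n$ and $a_0b_n\leq p_n$. In that case
\[\frac{G(-r)}{G(r)}=\frac{A_e(r)-a_1r}{A_e(r)+a_1r}.\]
This tends to $1$ if $A_e$ is nonconstant or $a_1=0$, and to $-1$ otherwise.
\end{proof}

\begin{theorem}\textit{Self-decomposable mixing with an indecomposable mixture}
\label{thm:indec}

There is a valid, self-decomposable distribution $F$ such that $Poi\bigwedge F$ is indecomposable.
\end{theorem}
\begin{proof}
Form $S$ from the odd positive integers by deleting, for each $j\geq1$, those in $(10^j,4\cdot10^j+1]$ other than $3\cdot10^j+1$. The set $\Lambda(S)$ contains all odd integers in $(5\cdot10^j,10^{j+1})$. Hence $h_{\Lambda(S)}(r)\geq c\log r-C$, and both $S$ and $S\setminus\{1\}$ are rich.

Apply Proposition \ref{prop:analytic}(ii) to both sets, and add a large multiple of the second function to the first. This gives a function $f$ as in that proposition for the set $S$, with $f_3>f_1$. Use it in the proof of Theorem \ref{thm:support}. By Equation \ref{eq:closedform}, for small $\varepsilon$ the resulting mixture $G$ has
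\[\frac{p_2}{p_0}=\frac14+\frac{\varepsilon^2f_1^2}{2}<1<\frac{f_3}{f_1}=\frac{p_3}{p_1}.\]
It also has a window at every $10^j$. A factorization into two nondegenerate PGFs would contradict Lemma \ref{lem:limit}(i), applied to constant sequences.
\end{proof}

\subsection{Inserting a window by a small perturbation}

Let $\mathcal{I}$ be the set of all mixtures $Poi\bigwedge F$ with $F$ valid and ID, equipped with the total variation distance. The conjecture of \cite{townes25} is the statement that every member of $\mathcal{I}$ is DID. We will show that distant windows occur arbitrarily close to every member. The first step is to make the tail probabilities very small.

\begin{definition}
A member $G$ of $\mathcal{I}$ is \textit{regular} if its mixing distribution has a L\'evy measure of bounded support, all $p_n>0$, and $G(-r)/G(r)\to0$ as $r\to\infty$.
\end{definition}

\begin{lemma}
\label{lem:regular}
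The regular members are dense in $\mathcal{I}$.
\end{lemma}
\begin{proof}
Let $W$ be admissible and ID with L\'evy measure $\tilde\nu$. For $K\geq1$, write $W=U+V-V'$ with independent terms. Here $V$ and $V'$ are nonnegative compound Poisson RVs accounting for the jumps above $K$ and below $-K$, respectively. For $L>K$, let $V_L$ retain only the jumps of $V$ that are at most $L$. Take $\ell$ from Lemma \ref{lem:bigjump} for $U$. For $\eta,\lambda>0$ and independent $J\sim Poi(\lambda)$, put
\[W_L=U+\ell J+\eta+V_L.\]
There is $n_0$, not depending on $L$, such that $\E[W_L^n]\geq\E[(U+\ell J)^n]>0$ for odd $n\geq n_0$. For each odd $n<n_0$,
\[\lim_{L\to\infty}\E[W_L^n]=\E[(U+\ell J+\eta+V)^n]\geq\E[(W+\eta)^n]>0.\]
Thus $W_L$ is admissible for large $L$. Its L\'evy measure has bounded support, and its MGF satisfies $0<M_L(-r)\leq M_L(r)$ for $r>0$. The admissible RV $W_L+\eta$ has MGF $e^{\eta z}M_L(z)$, so it gives a regular member of $\mathcal{I}$.

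The logarithm of this MGF differs from that of $W$ by
\[2\eta z+\lambda(e^{\ell z}-1)-\int_{\mathbb{R}\setminus[-K,L]}(e^{zx}-1)\,\tilde\nu(dx).\]
This is uniformly small on $[0,1]$ if we choose $K$ large, then $\eta$ and $\lambda$ small, and then $L$ large.
\end{proof}

To open a window we must cancel many odd moments exactly, keep all the others nonnegative, and preserve infinite divisibility. We first find an odd correction with the right moments. We then add an even correction, which restores infinite divisibility and changes the odd moments only by a common factor. This second step uses a density comparable to its own convolution square, of the kind studied in \cite{cnw}.

\begin{proposition}
\label{prop:insert}
Every regular $G_0\in\mathcal{I}$ is the limit of a sequence $G_j\in\mathcal{I}$ having windows at $N_j\to\infty$.
\end{proposition}
\begin{proof}
Let $W_0$ be the tilt associated with $G_0$, with MGF $M_0(z)=\sum c_nz^n$. Put $Q(z)=M_0(z)M_0(-z)$. This function is entire and has no zeros. It is the MGF of a symmetric RV, so it is even and has nonnegative coefficients. Call a quantity depending on $N$ \textit{negligible} if its $N$th root tends to zero. Multiplication by $C^N$ preserves this property.

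\textbf{The odd correction.} For even $N\geq4$, define
\[D(z)=\sum_{\substack{N<n\leq4N+1\\ n\text{ odd},\ n\neq3N+1}}c_nz^n,\qquad\Phi(z)=(1-z^2/9)^{-3N}.\]
Since $M_0$ is entire, $D(1)$ is negligible. Let $P(z)=\sum P_lz^l$ be the Taylor polynomial of order $4N+1$ of the odd function $-D/(Q\Phi)$. By Cauchy's estimates on the unit circle, $\|P\|=\sum|P_l|$ is negligible. So is $\tau=Q(3)\Phi(1)\|P\|$. Set
\[H(z)=\Phi(z)\big(P(z)+\tau z^{4N+3}\big).\]
Then $QH$ is odd and $QH=-D+O(z^{4N+3})$. We claim that its coefficients of degree at least $4N+3$ are nonnegative.

Write $\Phi=\sum\phi_iz^{2i}$ and $Q\Phi=\sum\rho_iz^{2i}$, so $\phi_i=\binom{i+3N-1}{i}9^{-i}$. Since $9^i\phi_i$ is nondecreasing and $Q(0)=1$, we have $\phi_i\leq\rho_i\leq Q(3)\phi_i$. Since $\phi_{i+1}/\phi_i$ is nonincreasing and $\phi_0=1$, we have $\phi_{i+l}\leq\phi_i\phi_l\leq\Phi(1)\phi_i$. Together these give
\[\rho_{i+l}\leq Q(3)\Phi(1)\rho_i\qquad(i,l\geq0).\]
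The coefficient of $z^{4N+3+2i}$ in $QH$ is therefore
\[\tau\rho_i+\sum_{l\text{ odd}}P_l\,\rho_{i+(4N+3-l)/2}\geq\big(\tau-Q(3)\Phi(1)\|P\|\big)\rho_i=0,\]
as claimed. Thus $M_0+QH$ has nonnegative odd coefficients. Among the odd degrees up to $4N+1$, they are positive exactly below $N$ and at $3N+1$.

On the strip $|\re z|\leq2$ we have $|z\pm3|\geq(1+|z|)/4$, and hence
\[|H(z)|\leq144^{3N}(\|P\|+\tau)(1+|z|)^{3-2N}.\]
Lemma \ref{lem:inversion} gives $H=\hat g$ on $|\re z|<2$, where $|g(x)|\leq\varepsilon_Ne^{-2|x|}$ and $\varepsilon_N$ is negligible.

\textbf{The even correction.} Let $\kappa(x)=e^{-|x|}/(1+x^2)$. Then $\kappa(x)\geq e^{-2|x|}$, and the convolution formula for Cauchy densities gives $\kappa*\kappa\leq2\pi\kappa$. Both $\kappa(x+y)/\kappa(x)$ and its reciprocal are at most $2(1+y^2)e^{|y|}$.

Fix $\varepsilon>0$ and take $N$ so large that $\varepsilon_N\leq\varepsilon/2$. Define
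\[v=\varepsilon\kappa+g,\qquad u(x)=\E[v(x+W_0)].\]
Then $\varepsilon\kappa/2\leq v\leq3\varepsilon\kappa/2$. It follows that $c\varepsilon\kappa\leq u\leq C\varepsilon\kappa$, with constants depending only on $W_0$. For small $\varepsilon$ we therefore have $u*u\leq u$ and $\int e^{|x|}u(x)\,dx<1$. The convolution powers of $u$ decrease pointwise, so the alternating series
\[q=\sum_{l\geq1}\frac{(-1)^{l-1}}{l}\,u^{*l}\]
satisfies $0\leq q\leq u$. Termwise integration gives $\hat q=\log(1+\hat u)$ on $[-1,1]$.

Let $V$ be compound Poisson with L\'evy density $q$, independent of $W_0$. Then $W=W_0+V$ is ID and $\E[e^{|W|}]<\infty$. Since $\hat u(z)=M_0(-z)\big(\varepsilon\hat\kappa(z)+H(z)\big)$, its MGF on $[-1,1]$ is
\[M(z)=M_0(z)\frac{1+\hat u(z)}{1+\hat u(0)}=\frac{M_0(z)+Q(z)H(z)+\varepsilon Q(z)\hat\kappa(z)}{1+\hat u(0)}.\]
The function $Q\hat\kappa$ is even. So the odd coefficients of $M$ are those of $M_0+QH$, up to a positive factor. Hence $W$ is admissible, and $M/M(1)$ is a member of $\mathcal{I}$ with a window at $N$. Finally, $|M/M_0-1|\leq C\varepsilon$ on $[0,1]$. Let $\varepsilon\to0$, with $N\to\infty$ sufficiently fast.
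\end{proof}

\subsection{Indecomposability is generic}

\begin{lemma}
\label{lem:closed}
The set $\mathcal{I}$ is closed among count distributions, and hence is a complete metric space.
\end{lemma}
\begin{proof}
Suppose $G_j\in\mathcal{I}$ converge to a PGF $G$, and let $X_j$ be the mixing RVs. We have $\E[e^{-X_j}]=G_j(0)\leq1$, which bounds the left tails uniformly. For $t\in(0,1)$, convexity gives $\E[(e^{-tX_j}-1)1_{X_j<0}]\leq t$. Therefore
\[(1-e^{-1})\Pr(X_j>1/t)\leq\E[(1-e^{-tX_j})1_{X_j>0}]\leq1-G_j(1-t)+t.\]
As $G$ is continuous at $1$, the sequence $X_j$ is tight. Any subsequential limit $X$ is ID. Uniform integrability gives $\E[e^{-tX}]=G(1-t)$ for $t\in[0,1)$, and monotone convergence on each half-line extends this to $t=1$. Thus $G\in\mathcal{I}$.
\end{proof}

\begin{theorem}\textit{Generic indecomposability}
\label{thm:generic}

The indecomposable members of $\mathcal{I}$ form a dense $G_\delta$ subset of $\mathcal{I}$. The DID members form a closed, nowhere dense subset.
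\end{theorem}
\begin{proof}
For $l\geq2$, let $\mathcal{D}_l$ consist of those $G\in\mathcal{I}$ that factor as $G=AB$, where $A,B$ are PGFs with $A(0),B(0)\leq1-1/l$. Every $G\in\mathcal{I}$ has $G(0)>0$. So the complement of the indecomposable members is the union of the sets $\mathcal{D}_l$ and the single point $G=1$. That point is not isolated, since it is a limit of Poisson distributions.

A factor of a count distribution is stochastically smaller than the distribution itself. Hence, if $G_j=A_jB_j$ converges, then $A_j$ and $B_j$ converge to PGFs along a subsequence. This shows that $\mathcal{D}_l$ is closed.

Suppose $\mathcal{D}_l$ has nonempty interior. By Lemma \ref{lem:regular}, the interior contains a regular $G_0$. By Proposition \ref{prop:insert}, there are $G_j\in\mathcal{D}_l$ converging to $G_0$ with windows at $N_j\to\infty$. Along a subsequence their factors converge to PGFs $A,B$ with $AB=G_0$ and $0<A(0),B(0)\leq1-1/l$. Lemma \ref{lem:limit}(ii) gives $|G_0(-r)|/G_0(r)\to1$, which contradicts regularity. Each $\mathcal{D}_l$ is therefore nowhere dense, and the first claim follows from Lemma \ref{lem:closed} and Baire's theorem.

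The DID members form a closed set by Lemma \ref{lem:did}, because each $\omega_n$ is continuous on $\mathcal{I}$. This set contains no indecomposable member, so its interior is empty.
\end{proof}

Every discrete stable distribution belongs to $\mathcal{I}$ \cite[Corollary 3.1.1]{townes25}. We obtain the following consequence.

\begin{corollary}
\label{cor:stable}
For every discrete stable distribution $\mathcal{DS}(\alpha,\gamma,\delta)$ of \cite{townes25} and every $\varepsilon>0$, there is a valid ID distribution $F$ such that $Poi\bigwedge F$ is indecomposable and lies within total variation distance $\varepsilon$ of $\mathcal{DS}(\alpha,\gamma,\delta)$.
\end{corollary}

\section{Discussion}

A mixing distribution may take negative values without harming the divisibility of its Poisson mixture, as long as it has no negative jumps. This accounts for the compound Poisson structure of the broadly discrete stable family. Once negative jumps are allowed, infinite divisibility of the mixing distribution places no further restriction on the support of the mixture, and the generic mixture has no nontrivial factor.

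The results also bear on the question, raised in \cite{townes24}, of using a real-valued process as the clock of a Poisson process. Suppose $F$ is valid and ID, and let $F^{*t}$ be the marginal of the associated L\'evy process at time $t$. Its tilt has MGF $M^t$, whose coefficient of degree $n\geq1$ is $t\omega_n+O(t^2)$. In each of our counterexamples some $\omega_n$ is negative. The clock is then valid at every integer time, but invalid at all sufficiently small positive times.

Several questions remain. We have proved genericity for ID mixing distributions, but only existence for self-decomposable ones. Corollary \ref{cor:stable} makes no claim that the approximating mixtures have the tail index $\alpha$ of their limit. Finally, we have not determined the largest possible total variation distance from a member of $\mathcal{I}$ to the compound Poisson class.

\appendix
\section{Proof of Proposition \ref{prop:analytic}}
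\label{sec:appendix}

The method is that of Fuchs \cite{fuchs}, of which an account and extensions are given in \cite{horvath}. The use of Mellin integrals to build gap series that are bounded in a given direction is also classical; see \cite{macintyre}. The additional point here is to keep track of the signs of the moments that do not vanish.

Throughout, $s=\sigma+it$ with $\sigma>0$, and $\mathbb{O}$ is the set of odd positive integers. Since $h_{\mathbb{O}}(r)=\frac12\log(1+r)+O(1)$, any $\Lambda\subset\mathbb{O}$ and its complement $Z=\mathbb{O}\setminus\Lambda$ satisfy
\begin{equation}
\label{eq:complement}
c(1+r)e^{-2h_\Lambda(r)}\leq e^{2h_Z(r)}\leq C(1+r)e^{-2h_\Lambda(r)},\qquad r\geq0.
\end{equation}

\subsection{Analytic tools}

\begin{theorem}(Fuchs \cite{fuchs}; see also \cite[Theorem B]{horvath})
\label{thm:fuchs}
Let $0<a_1<a_2<\cdots$ with $\inf_j(a_{j+1}-a_j)>0$. The functions $x^{a_j}e^{-x}$ have dense linear span in $L^2(0,\infty)$ if and only if
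\[\int_1^\infty\exp\Big(2\sum_{a_j<r}\frac1{a_j}\Big)\frac{dr}{r^2}=\infty.\]
\end{theorem}

The following estimates are due to Fuchs for separated sequences. We include a proof because we must allow repeated points.

\begin{lemma}
\label{lem:product}
Let $\mathcal{A}\subset[1,\infty)$ be a multiset with at most two points in each interval $[2j-1,2j+1)$. The product
\[\Pi_{\mathcal{A}}(s)=\prod_{a\in\mathcal{A}}\frac{a-s}{a+s}\,e^{2s/a}\]
is analytic for $\sigma>0$, and its zeros, with multiplicity, are $\mathcal{A}$. It satisfies
\[\log|\Pi_{\mathcal{A}}(s)|\leq\sigma\big(2h_{\mathcal{A}}(|s|)+C\big).\]
If $s$ has distance at least $1/10$ from $\mathcal{A}$, then also
\[\log|\Pi_{\mathcal{A}}(s)|\geq\sigma\big(2h_{\mathcal{A}}(|s|)-C\big).\]
\end{lemma}
\begin{proof}
For every $r>0$, at most $2r$ points of $\mathcal{A}$ lie in $[0,r]$. For $a>2|s|$, the logarithm of the factor indexed by $a$ is $-2\sum_{l\geq1}(s/a)^{2l+1}/(2l+1)$, so the product converges locally uniformly. For odd $l$ we have $|\re s^l|\leq l\sigma|s|^{l-1}$. The real part of this logarithm is therefore at most $3\sigma|s|^2/a^3$ in absolute value, and the sum over $a>2|s|$ is $O(\sigma)$. Also $h_{\mathcal{A}}(2|s|)-h_{\mathcal{A}}(|s|)\leq4$. Hence
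\[\log|\Pi_{\mathcal{A}}(s)|=2\sigma h_{\mathcal{A}}(|s|)-R(s)+O(\sigma),\]
where
\[R(s)=\sum_{a\leq2|s|}\log\left|\frac{a+s}{a-s}\right|=\frac12\sum_{a\leq2|s|}\log\left(1+\frac{4a\sigma}{|a-s|^2}\right)\geq0.\]
This proves the upper bound. For the lower bound we need $R(s)\leq C\sigma$.

\textbf{Case of} $\sigma\leq|s|/2$. Here $|a-s|\geq|\im s|\geq|s|/2$. The sum has at most $4|s|$ terms, and each is at most $16\sigma/|s|$.

\textbf{Case of} $\sigma>|s|/2$. By the hypotheses on $\mathcal{A}$ and $s$, the $j$th closest point of $\mathcal{A}$ to $s$ is at distance at least $cj$. If the sum has $n$ terms, then
\[R(s)\leq\log\frac{(3|s|/c)^n}{n!}\leq\frac{3|s|}{c}\leq\frac{6\sigma}{c}.\qedhere\]
\end{proof}

\begin{lemma}
\label{lem:mellin}
Let $m$ be analytic for $\sigma>0$ and real on the positive axis, with
\begin{equation}
\label{eq:growth}
|m(s)|\leq C(C\sigma)^\sigma.
\end{equation}
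Then there is a real continuous function $g$ on $(0,\infty)$ with $|g(x)|\leq C'e^{-cx}$ and
\[\frac{m(s)}{(1+s)^2}=\int_0^\infty x^{s-1}g(x)\,dx,\qquad\sigma>0.\]
\end{lemma}
\begin{proof}
Define $g(x)=\frac1{2\pi}\int m(s)(1+s)^{-2}x^{-s}\,dt$. This is real and continuous, and by Cauchy's theorem it does not depend on $\sigma>0$. It satisfies $|g(x)|\leq C(C\sigma/x)^\sigma$. Taking $\sigma=x/(eC)$ gives the exponential bound. The identity follows from Fourier inversion in the variable $\log x$.
\end{proof}

\subsection{Richness is necessary}

Let $W$ be admissible, and suppose $S=\{n\in\mathbb{O}:\E[W^n]>0\}$ is nonempty. Put $\Lambda=\Lambda(S)$ and $Z=\mathbb{O}\setminus\Lambda$. The function
\[m(s)=\E\big[\sign(W)|W|^s\big]\]
is analytic for $\sigma>0$ and real on the positive axis. It satisfies Equation \ref{eq:growth}, because $|W|^\sigma\leq(\sigma/e)^\sigma e^{|W|}$. It is positive on $S$ and vanishes on $\mathbb{O}\setminus S$.

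We first find additional zeros. Let $n\in S\setminus\Lambda$ and let $n'$ be its predecessor in $S$. Then $n\equiv n'\pmod4$, so $(n',n)$ contains an odd number of odd integers. All of them are zeros of $m$. Since $m$ is positive at both endpoints, its number of zeros in $(n',n)$, counted with multiplicity, is even. There is therefore an additional zero $\xi_n\in(n',n)$, possibly a repetition of one already listed.

Let $\mathcal{A}$ be the multiset consisting of $\mathbb{O}\setminus S$ and the points $\xi_n$. The intervals $(n',n)$ are disjoint and have odd endpoints, so Lemma \ref{lem:product} applies to $\mathcal{A}$. We obtain $\mathcal{A}$ from $Z$ by moving each $n\in S\setminus\Lambda$ left to $\xi_n$. Hence $h_{\mathcal{A}}\geq h_Z$.

Now move these zeros back by setting
\[m^*(s)=m(s)\,\frac{\Pi_Z(s)}{\Pi_{\mathcal{A}}(s)}.\]
This function is analytic for $\sigma>0$, real on the positive axis, zero on $Z$, and not identically zero. By Lemma \ref{lem:product}, it satisfies Equation \ref{eq:growth} outside the open discs of radius $1/10$ about the points of $\mathcal{A}$. Each connected component of the union of these discs consists of at most four discs, and so has diameter less than one. On such a component, the maximum principle gives $|m^*(s)|\leq C(C(\sigma+1))^{\sigma+1}$. Since $(\sigma+1)^{\sigma+1}\leq e(e\sigma)^\sigma$, Equation \ref{eq:growth} holds for $m^*$ throughout the half-plane, with a larger constant.

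Lemma \ref{lem:mellin} provides a nonzero $g$ with $|g(x)|\leq Ce^{-cx}$ and $\int_0^\infty x^{n-1}g(x)\,dx=0$ for all $n\in Z$. Thus $e^xg(2x/c)$ is a nonzero element of $L^2(0,\infty)$ orthogonal to every $x^{n-1}e^{-x}$ with $n\in Z\setminus\{1\}$. If $Z$ is infinite, Theorem \ref{thm:fuchs} yields
\[\int_1^\infty e^{2h_Z(r)}\frac{dr}{r^2}<\infty,\]
because the shift of the exponents changes the reciprocal sums by a bounded amount. If $Z$ is finite, the same conclusion is immediate. By Equation \ref{eq:complement}, $S$ is rich. This proves part (i).

\subsection{Richness is sufficient}

\subsubsection{Case of alternating residues}

Suppose first that $S$ is rich and $\Lambda(S)=S$. Put $\Lambda=S+6$, $Z=\mathbb{O}\setminus\Lambda$, and $w(r)=e^{-2h_\Lambda(r)}$. Then $w\leq1$ is nonincreasing and $\int_1^\infty w(r)\,dr/r<\infty$. The function
\[\varphi(s)=\int_0^\infty\frac{s}{s+r}\,w(r)\,dr\]
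is therefore analytic for $\sigma>0$ and real on the positive axis. The real part of $s/(s+r)$ is always nonnegative, and it is at least $1/2$ when $r\leq|s|$. Hence $\re\varphi(s)\geq|s|w(|s|)/2$.

Define $m(s)=\Pi_Z(s)e^{-\varphi(s)}$ and write $y=(1+|s|)w(|s|)$. Lemma \ref{lem:product} and Equation \ref{eq:complement} give
\[|m(s)|\leq(Cy)^\sigma e^{-(y-1)/2}\leq e^{1/2}(2C\sigma/e)^\sigma.\]
Thus Lemma \ref{lem:mellin} applies. Let $g$ be the resulting function, with $|g(x)|\leq Ce^{-cx}$.

The function $m$ vanishes on $Z$. At $n\in\Lambda$ it is nonzero, with sign $(-1)^{|Z\cap[1,n)|}$. Consecutive elements of $\Lambda$ differ by $2$ modulo four, so an even number of elements of $Z$ lie between them. It follows that $m$ has constant sign on $\Lambda$.

With $\theta=c/5$, set
\[f^*(z)=\int_0^\infty\sinh(\theta zx)\,g(x)\,\frac{dx}{x}.\]
On $|\re z|<4$ we have $|\sinh(\theta zx)|\leq\theta|z|xe^{4\theta x}$. So $f^*$ is odd and analytic there, and $|f^*(z)|\leq C|z|$. Its Taylor coefficient of odd degree $n$ is
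\[\frac{\theta^n\,m(n)}{n!\,(1+n)^2}.\]
These coefficients vanish off $\Lambda=S+6$, and are nonzero with a common sign on $\Lambda$. For the appropriate choice of sign, $f(z)=\pm z^{-6}f^*(z)$ has all the required properties.

\subsubsection{General case}

Let $S$ be any rich set. For each $n\in S$, choose $\lambda\in\Lambda(S)$ with $\lambda>n$ and $\lambda\not\equiv n\pmod4$, and put
\[S_n=\{n\}\cup\big(\Lambda(S)\cap[\lambda,\infty)\big).\]
This subset of $S$ is rich and has alternating residues. The previous case gives a function $f^{[n]}$ for $S_n$, which we scale so that $|f^{[n]}(z)|\leq2^{-n}(1+|z|)^{-5}$ on $|\re z|<4$. The sum $f=\sum_{n\in S}f^{[n]}$ converges uniformly on this strip and satisfies the required bound. Its Taylor coefficients are positive on $\bigcup_nS_n=S$ and zero elsewhere. This proves part (ii). \qed

\end{document}
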